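# UCB WITH REPLAY: TIGHT GAP-DEPENDENT REGRET BOUNDS FOR EPISODIC REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic bandits, Auer and Ortner lowered the factor $\log T$ in the regret of UCB to $\log(T\Delta^2)$. We determine the correct factor for episodic Markov decision processes (MDPs). We give an algorithm that does not know $T$ and has no logarithm of $T$ in its exploration bonus. On every MDP with $K$ state-action pairs, its expected regret is at most the minimax regret of $K$-armed bandits with corresponding gaps, up to a universal constant and a gap-independent term of order $\log T$. In particular, if every deviation from the optimal policy has gap at least $\Delta\ge\sqrt{K/T}$, the main term is $const\cdot\frac{K}{\Delta}\log\frac{\mathrm eT\Delta^2}{K}$. The main term is matched by a lower bound for every vector of gaps at most $1/8$ and every $T\ge K$.

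## 1. Introduction

In an episodic MDP the states are arranged in layers $1,\dots,H$, each containing at most $S$ states. An episode starts in a state of the first layer, drawn from a fixed distribution. In state $s$ the learner picks one of finitely many actions $a$. It then observes a reward $r\ge0$ and a state $s'$ of the next layer (a terminal state after layer $H$). The unknown distribution of the *outcome* $(r,s')$ depends only on the pair $x=(s,a)$. Let $K$ be the number of pairs. We assume that every state can be reached and that the rewards of an episode sum to at most 1. The case $H=S=1$ is the $K$-armed bandit.

A *policy* maps states to actions. Let $V^*(s)$ and $Q^*(x)$ be the optimal expected rewards from $s$ and from $x$ on, and fix a policy $\pi^*$ that is optimal in every state. The *gap* of $x=(s,a)$ is $\Delta_x:=V^*(s)-Q^*(x)$. If $\pi$ visits $x$ with probability $q^\pi_x$, it loses $\Delta(\pi):=\sum_xq_x^\pi\Delta_x$ per episode against $\pi^*$. We assume that $\Delta(\pi)>0$ for some $\pi$. A learner that uses $\pi_t$ in episode $t$ has *regret* $\mathbb E\sum_{t\le T}\Delta(\pi_t)$ at *horizon* $T$. Throughout, $const$ denotes a universal constant.

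For bandits, regret of order $\log T$ is asymptotically optimal [12], and UCB [3] has regret at most $const\cdot\sum_{\Delta_x>0}\log(T)/\Delta_x$. Auer and Ortner [4] noticed that this exceeds the worst-case regret when the gaps are small, and they replaced $\log T$ by $\log(T\Delta_x^2)$. They left the dependence on $K$ open. For equal gaps, the lower bound of [17] has the factor $\log(T\Delta^2/K)$, and this is what is needed to meet the worst-case rate $\sqrt{KT}$ of MOSS [2]. Lattimore [13, 14] later gave nearly matching bounds for arbitrary gaps.

For MDPs, gap-dependent bounds still have the shape of the UCB bound. Simchowitz and Jamieson [18] proved a high-probability bound with main term

$$\sum_x\frac{\log T}{\max\{\Delta_x,\Delta_{\min}\}},\tag{1}$$

up to a power of $H$ and further logarithms, where $\Delta_{\min}$ is the smallest positive gap. Dann et al. [7] refined the notion of gap. Xu et al. [19] removed the terms of unique optimal actions at the price of a higher power of $H$. Chen et al. [6] removed the power of $H$ from (1), again up to logarithms. On the worst-case side, the bounds following Azar et al. [5] carried logarithmic factors until Zamir et al. [20] obtained $const\cdot\sqrt{KT}$ for sufficiently large $T$.

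**1.1. Comparison to the bandit setting.** The mismatch observed in [4] therefore persists for MDPs. For gaps of order $\sqrt{K/T}$, the expression (1) is $\sqrt{KT}\log T$. The arguments for bandits do not transfer directly. Errors at many pairs add up along an episode, and the confidence that a pair deserves depends on how often the unknown policy $\pi^*$ visits it.

We show that the bandit rates hold nevertheless. For a vector $\gamma$ of $K$ nonnegative numbers let

$$\mathcal R(\gamma,T):=\inf_{\lambda>0}\Bigg\{\sum_{x:\gamma_x>\lambda}\frac{\log(\mathrm e\gamma_x/\lambda)}{\gamma_x}+\sum_{x:\gamma_x\le\lambda}\frac1\lambda+\lambda T\Bigg\}.\tag{2}$$

This is nonincreasing in each $\gamma_x$. With an MDP we associate the vector

$$\gamma_x:=\max\{\Delta_x,\ \Delta_*,\ g\}.\tag{3}$$

Here $\Delta_*$ is the smallest gap of a pair $(s,a)$ such that $\pi^*$ reaches $s$ with positive probability and $a\ne\pi^*(s)$. Further, $g$ is the smallest positive value of $\Delta(\pi)$. If the optimal action is unique in the states reached by $\pi^*$, then $\Delta_*\ge\max\{\Delta_{\min},g\}$, so $\gamma_x$ is at least the denominator in (1). The quantity $g$ matters only when there are ties.

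Our algorithm has regret $const\cdot\mathcal R(\gamma,T)$, apart from a logarithmic term that does not depend on the gaps (Theorem 3.1). No algorithm improves on $\mathcal R(\gamma,T)$ by more than a constant over the bandits with gaps at least $\gamma$ (Theorem 5.1).

Consider in particular MDPs with at most $A$ actions per state and $\Delta_*\ge\Delta$, where $\Delta$ is small. Rescaled to the customary total reward $H$, their minimax regret is of exact order

$$\frac{H^3SA}{\Delta}\,\log\frac{\mathrm eT\Delta^2}{H^3SA}\qquad\text{for all }T\ge\frac{H^3SA}{\Delta^2}$$

(Corollary 5.2). To our knowledge, this order was not known in the range between the worst case and the limit $T\to\infty$.

## 2. UCB with replay

The algorithm is shown in Figure 1. It uses a universal constant $c\ge1$, fixed in Subsection 3.2, and

$$L:=H(H+S)+S\log S,\qquad n_0:=\lceil25c^2L\rceil.$$

---

**For** rounds $m=0,1,2,\dots$ **do:**

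**Reset:** Discard all outcomes observed so far.

**Replay phase:** If $m\ge1$, play once more the $2^{m-1}$ policies chosen in the optimistic phase of round $m-1$.

**Optimistic phase:** In each of $2^m$ episodes proceed as follows. Let $n_x$ be the number of visits to $x$ *in this optimistic phase*, and call $x$ *known* if $n_x\ge n_0$. Set $\tilde V:=0$ in the terminal state and compute, from the last layer backwards,

$$\tilde Q(x):=\begin{cases}\min\Big\{3,\ \hat\mu_x+\dfrac{c\,\hat\sigma_x}{\sqrt{n_x}}+\dfrac{25c^2S}{n_x}\Big\}&\text{if $x$ is known,}\\[2mm]3&\text{otherwise,}\end{cases}\qquad\tilde V(s):=\max_a\tilde Q(s,a).\tag{4}$$

Here $\hat\mu_x$ and $\hat\sigma_x$ are the mean and standard deviation of $r+\tilde V(s')$ under the empirical distribution of the outcomes of $x$ *from both phases* of the round. Play a policy that is greedy with respect to $\tilde Q$.

---

Figure 1. UCB with replay.

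The bonus has the familiar Bernstein form [5, 21], but its confidence level is constant. Hence $\tilde V$ falls below $V^*$ with a probability that need not be small.

To see why this is affordable, consider a bandit whose best arm was neglected in the last optimistic phase and played only $N$ times. After the replay, its estimation error is of order $1/\sqrt N$. No union bound is needed here, because the new outcomes are independent of $N$. This error can outweigh the bonus $c/\sqrt{n_x}$ only after about $c^2N$ plays. Thus the count of a neglected optimal arm grows much faster than the rounds do.

A suboptimal arm costs about $1/\Delta_x$ per round, and the logarithm in (2) counts the rounds in which this price is paid. By contrast, the squared guesses of the horizon in [4] can be of order $T^2$, which turns $\log(T\Delta^2)$ into $\log(T^2\Delta^2)$.

Several ingredients of our analysis have precedents. Keeping the optimal policy covered from one epoch to the next is central in [1]. Bounds in terms of deviations from the optimal policy are known for Tsallis regularization [22, 11]. Absorbing variance terms without exact optimism appears in [16]. The thresholds $\theta_x$ below follow the clipping technique of [18, 7], weighted by variances as in [6].

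## 3. Regret bounds for UCB with replay

**Theorem 3.1.** *For every MDP and every $T\ge1$, the regret of UCB with replay is at most*

$$const\cdot\Big(\mathcal R(\gamma,T)+KL\log\big(\mathrm e+\tfrac TK\big)\Big),$$

*where $\gamma$ is given by (3).*

**Remark 3.2.** Let $\gamma_{\min}:=\min_x\gamma_x$. The choice $\lambda=\sqrt{K/T}$ gives $\mathcal R(\gamma,T)\le2\sqrt{KT}$. If $T\gamma_{\min}^2\ge1$, then $\lambda=1/(T\gamma_{\min})$ gives

$$\mathcal R(\gamma,T)\le2\sum_x\frac{\log(\mathrm eT\gamma_x^2)}{\gamma_x},$$

which is the form of the bound in [4]. If all $\gamma_x$ equal $\Delta$, minimizing over $\lambda$ yields

$$\mathcal R(\gamma,T)=\frac K\varepsilon\Big(2+\log\frac{T\varepsilon^2}K\Big),\qquad\varepsilon:=\max\big\{\Delta,\sqrt{K/T}\big\}.\tag{5}$$

We derive Theorem 3.1 from a more general bound for a single round. Let $\sigma_x^2$ be the variance of $r+V^*(s')$ at $x$. This random variable lies in $[0,1]$, so $\sigma_x\le\frac12$.

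Given a policy $\pi$, let $\tau$ be the first step of an episode at whose state $\pi$ and $\pi^*$ differ. Let $u^\pi_x$ and $d^\pi_x$ be the probabilities of visiting $x$ at step $\tau$ or later, under $\pi$ and under $\pi^*$ respectively. The two policies agree before $\tau$, so

$$q^\pi_x-u^\pi_x=q^*_x-d^\pi_x\ge0,\qquad\sum_xu_x^\pi\Delta_x=\Delta(\pi),\qquad\sum_xd_x^\pi\Delta_x=0,\tag{6}$$

where $q^*:=q^{\pi^*}$. We call thresholds $\theta_x>0$ together with $\lambda\ge0$ *admissible* if

$$\sum_x\theta_x\,(u^\pi_x+d^\pi_x)\le\Delta(\pi)+\lambda\qquad\text{for all policies }\pi.\tag{7}$$

**Theorem 3.3.** *Let $(\theta,\lambda)$ be admissible, and set*

$$B(\theta):=\sum_x\Big(\frac{\sigma_x^2}{\theta_x}+S\log\big(1+\tfrac1{\theta_x}\big)+L\Big).$$

*Then the regret of the optimistic phase of round $m$ is at most $const\cdot(2^m\lambda+B(\theta))$. If $\lambda\le g/2$, it is at most $const\cdot B(\theta)$.*

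For numbers $\alpha_x$ we write $\mathbb E^\pi_s\sum\alpha_x$ for the expected sum of $\alpha_x$ over the pairs that $\pi$ visits from $s$ on.

*Proof of Theorem 3.1:* For $x=(s,a)$ we have $(r+V^*(s'))^2\le V^*(s')^2+2r$ and $Q^*(x)^2\ge V^*(s)^2-2\Delta_x$. Hence

$$\sigma_x^2\le\mathbb E\,V^*(s')^2-V^*(s)^2+2(\mathbb E\,r+\Delta_x).$$

Under any policy, the expected rewards and gaps from $s$ on add up to $V^*(s)$. Telescoping gives $\mathbb E_s^\pi\sum\sigma_x^2\le2V^*(s)-V^*(s)^2\le1$. Thus the weights $w_x:=\sigma_x^2+1/H$ satisfy $w_x\le2$ and $\mathbb E^\pi_s\sum w_x\le2$. Together with (6), this gives

$$\sum_xw_x\Delta_x(u^\pi_x+d_x^\pi)\le2\Delta(\pi),\qquad\sum_xw_x(u^\pi_x+d_x^\pi)\le4\,\mathbb P\{\tau\le H\}.\tag{8}$$

Moreover, $\Delta_*\,\mathbb P\{\tau\le H\}\le\Delta(\pi)$.

Fix $\lambda>0$. For round $m$ let $\lambda_m:=\lambda\sqrt{T/2^m}$ and

$$\varepsilon_x:=\max\{\gamma_x,\lambda_m\}\le\Delta_x+\Delta_*+\max\{g,\lambda_m\}.$$

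By (8), the thresholds $\theta_x:=w_x\varepsilon_x/8$ are admissible together with $\frac12\max\{g,\lambda_m\}$. Further, $\sigma_x^2/\theta_x\le8/\varepsilon_x$ and

$$S\log\big(1+\tfrac1{\theta_x}\big)\le S\log(1+8HS)+S\log\big(1+\tfrac1{S\varepsilon_x}\big)\le const\cdot L+\frac1{\varepsilon_x}.$$

We apply the first claim of Theorem 3.3 if $\lambda_m>g$ and the second otherwise. In both cases the optimistic phase of round $m$ costs at most

$$const\cdot\Big(2^m\lambda_m+\sum_x\frac1{\max\{\gamma_x,\lambda_m\}}+KL\Big).\tag{9}$$

Each replay phase has the same regret as the optimistic phase before it, and only rounds with $2^m\le T$ start by episode $T$. The optimistic phases with $2^m\le KL$ cost at most $2KL$ together. At most $const\cdot\log(\mathrm e+T/K)$ rounds remain, and for these we sum (9).

The terms $2^m\lambda_m$ sum to at most $4\lambda T$. For each $x$, the middle terms sum to at most $\sum_{k\ge0}1/\max\{\gamma_x,\lambda2^{k/2}\}$, which is at most a constant times the term of $x$ in (2). Taking the infimum over $\lambda$ completes the proof. □

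**Remark 3.4.** Other thresholds give further bounds for the same algorithm. For instance, (8) remains true with $\Delta_x/w_x$ in place of $\Delta_x$, so the same replacement is allowed in (3). A suboptimal pair is then charged only $(\sigma_x^2+1/H)/\Delta_x$ in front of the logarithm.

**3.1. A single episode.** For real $j\ge0$ let

$$\beta_x(j):=\frac{c\,\sigma_x}{\sqrt{\max\{j,n_0\}}}+\frac{25c^2S}{\max\{j,n_0\}}.$$

This function is nonincreasing, and $\beta_x(j)\le2/H$ by the choice of $n_0$.

Consider the first $j$ outcomes of $x$ in a round. Let $\eta$ be the empirical mean of $r+V^*(s')$ minus $Q^*(x)$, and let $\hat\sigma^*$ be the empirical standard deviation of $r+V^*(s')$. Let $\hat P$ and $P$ be the empirical and the true distribution of $s'$. We define

$$\chi^2:=(\hat\sigma^*-\sigma_x)^2+\sum_{s'}\Big(\sqrt{\hat P(s')}-\sqrt{P(s')}\Big)^2,\qquad z_x(j):=6\big(|\eta|+47\chi^2\big).$$

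In a given episode we abbreviate $\beta_x:=\beta_x(n_x)$. If $x$ is known and has $j$ outcomes in total, we set $z_x:=z_x(j)$ and $y_x:=9\beta_x+z_x$. Otherwise we set $z_x:=0$ and $y_x:=24$.

The next lemma is deterministic, and it holds whatever numbers $n_x\ge0$ are used in (4).

**Lemma 3.5.** *If $\pi$ is greedy with respect to $\tilde Q$, then for every state $s$*

$$2\,\mathbb E^\pi_s\sum\Delta_x+\mathbb E_s^{\pi^*}\sum\beta_x\ \le\ \mathbb E_s^{\pi^*}\sum z_x+\mathbb E_s^\pi\sum y_x.$$

*Proof:* The functions $f:=\tilde V-V^*$ and $F:=\tilde Q-Q^*$ take values in $[-1,3]$. Fix a known pair $x$. Let $Pf$ and $v$ be the mean and standard deviation of $f(s')$ under $P$. We have

$$\hat P-P=2\sqrt P\,\big(\sqrt{\hat P}-\sqrt P\big)+\big(\sqrt{\hat P}-\sqrt P\big)^2\qquad\text{and}\qquad|f-Pf|\le4.$$

By Cauchy–Schwarz, $|\hat Pf-Pf|\le2\chi v+4\chi^2$. The standard deviation of $f$ under $\hat P$ is at most the Euclidean norm of $\sqrt{\hat P}\,(f-Pf)$, hence at most $v+4\chi$. Therefore $|\hat\sigma_x-\sigma_x|\le v+5\chi$.

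Let $F_0$ be the value that $F(x)$ would have without the minimum with 3 at $x$. Since $\hat\mu_x=Q^*(x)+\eta+\hat Pf$,

$$\begin{aligned}|F_0-Pf-\beta_x|&\le|\eta|+2\chi v+4\chi^2+\frac{c\,(v+5\chi)}{\sqrt{n_x}}\\&\le|\eta|+47\chi^2+\frac{v^2}{20}+\frac{25c^2}{2n_x}\ \le\ \frac{z_x}6+\frac{v^2}{20}+\frac{\beta_x}2.\end{aligned}\tag{10}$$

Here we used $2\chi v\le\frac{v^2}{40}+40\chi^2$, $\frac{cv}{\sqrt{n_x}}\le\frac{v^2}{40}+\frac{10c^2}{n_x}$, and $\frac{5c\chi}{\sqrt{n_x}}\le\frac52\chi^2+\frac{5c^2}{2n_x}$.

To remove $v$, let $\varphi_\pm(\alpha):=\alpha\pm\alpha^2/12$. On $[-1,3]$ both functions have derivatives in $[\frac12,\frac32]$, and $P\varphi_\pm(f)=\varphi_\pm(Pf)\pm v^2/12$. As $\frac32\cdot\frac1{20}\le\frac1{12}$, inequality (10) yields

$$\varphi_+(F(x))\le P\varphi_+(f)+\tfrac14y_x,\tag{11}$$

$$\varphi_-(F(x))\ge P\varphi_-(f)+\tfrac14(\beta_x-z_x)\qquad\text{if }\tilde Q(x)<3.\tag{12}$$

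Inequality (11) also holds for pairs that are not known, since $\varphi_+(3)-\varphi_+(-1)\le6$.

For $x=(s,\pi(s))$ we have $f(s)=F(x)-\Delta_x$, so $\varphi_+(f(s))\le\varphi_+(F(x))-\Delta_x/2$. Backward induction with (11) gives

$$4\varphi_+(f(s))\le\mathbb E^\pi_s\sum(y_x-2\Delta_x).$$

For $x=(s,\pi^*(s))$ we have $f(s)\ge F(x)$, and backward induction gives

$$4\varphi_-(f(s))\ge\mathbb E^{\pi^*}_s\sum(\beta_x-z_x).$$

Indeed, if $\tilde Q(x)<3$ the induction step is (12). If $\tilde Q(x)=3$, then $f(s)\ge2$, so the left side exceeds 4 while the right side is at most 2. The lemma follows from $\varphi_-\le\varphi_+$. □

**3.2. Estimation errors.** We may assume that at the start of a round an independent i.i.d. list of outcomes is drawn for each pair, and that the $j$-th visit reveals the $j$-th entry. Unless stated otherwise, the norms $\|\cdot\|_p$ are conditional on the history before the round. Let

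$$Z_x(j):=\sup_{i\ge\max\{j,n_0\}}z_x(i).$$

Let $M_x$ be the number of visits to $x$ in the replay phase, and let $\Lambda'_x$ be its conditional expectation.

**Lemma 3.6.** *There is a universal constant $C\ge1$, not depending on $c$, such that for all integers $j\ge1$ and all $p\ge1$*

$$\Big\|\sup_{i\ge j}z_x(i)\Big\|_p\le C\Big(\sigma_x\sqrt{\frac pj}+\frac{Sp}j\Big),\tag{13}$$

$$\|Z_x(j)\|_{12}\le\frac Cc\,\beta_x(j),\qquad\|Z_x(M_x)\|_{12}\le\frac Cc\,\beta_x(\Lambda'_x).\tag{14}$$

*Proof:* Let $\bar\xi_i$ be the average of $i$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. These averages form a reverse martingale. By Doob's inequality, Chernoff bounds for $\bar\xi_j$ therefore hold uniformly over $i\ge j$. Hence each of the events

$$\sup_{i\ge j}|\bar\xi_i-\mu|>\sigma\sqrt{\frac{2\alpha}j}+\frac\alpha j,\qquad\sup_{i\ge j}\Big(\sqrt{\bar\xi_i}-\sqrt\mu\Big)^2>\frac\alpha j$$

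has probability at most $2\mathrm e^{-\alpha}$. The first is Bernstein's bound. The second is Hoeffding's relative entropy bound [10], combined with $\mathrm{kl}(\mu',\mu)\ge(\sqrt{\mu'}-\sqrt\mu)^2$.

We apply the first bound to $r+V^*(s')$. We apply the second to the indicators of the at most $S$ successor states, and to $W:=(r+V^*(s')-Q^*(x))^2$, whose mean is $\sigma_x^2$. Since $(\hat\sigma^*)^2=\bar W-\eta^2$ and $|\eta|\le1$,

$$(\hat\sigma^*-\sigma_x)^2\le2\big(\sqrt{\bar W}-\sigma_x\big)^2+2|\eta|.$$

Integrating the tails and using Minkowski's inequality gives (13). The first part of (14) follows, also for $j=0$.

The replayed policies are fixed before the round. Thus $M_x$ is determined by the initial states and the lists of earlier layers, and it is independent of the list of $x$. Consequently

$$\|Z_x(M_x)\|_{12}\le\frac{const}c\,\|\beta_x(M_x)\|_{12}.$$

Further, $M_x$ is a sum of independent indicators, so $\mathbb P\{M_x<\Lambda_x'/2\}\le\mathrm e^{-\Lambda_x'/8}$. Outside this event $\beta_x(M_x)\le2\beta_x(\Lambda'_x)$, and always $\beta_x(M_x)\le(1+\Lambda'_x)\beta_x(\Lambda'_x)$. As $(1+\alpha)^{12}\mathrm e^{-\alpha/8}$ is bounded for $\alpha\ge0$, the second part of (14) follows. □

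From now on we fix $c:=24C$.

Given $\theta_x>0$, let $\psi_x(\alpha):=\min\{\alpha,\alpha^3/\theta_x^2\}$. Every random variable $Y\ge0$ satisfies $(Y-\theta_x)_+\le\psi_x(Y)$, and so

$$\|(Y-\theta_x)_+\|_4\le\psi_x(\|Y\|_{12}).\tag{15}$$

We have $\psi_x(\alpha+\alpha')\le8\psi_x(\alpha)+8\psi_x(\alpha')$, and for $\kappa>0$

$$\int_0^\infty\psi_x\Big(\frac\kappa{\sqrt j}\Big)dj=\frac{4\kappa^2}{\theta_x},\qquad\int_\kappa^\infty\psi_x\Big(\frac\kappa j\Big)dj\le\kappa\Big(1+\log\big(1+\tfrac1{\theta_x}\big)\Big).\tag{16}$$

Let $I_x:=\int_0^\infty\psi_x(\beta_x(j))\,dj$. Splitting this integral at $n_0\ge25c^2S$ shows that

$$\sum_x(I_x+n_0)\le const\cdot B(\theta).\tag{17}$$

**3.3. Proof of Theorem 3.3.** Write $n:=2^m$ and $B:=B(\theta)$. Let $t$ range over the $n$ episodes of the optimistic phase of round $m$, and let a superscript $t$ refer to episode $t$ and its policy $\pi_t$. Define

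$$G_t:=\sum_xd^t_x\beta^t_x,\qquad U:=\sum_xq_x^*\big(Z_x(M_x)-\theta_x\big)_+,\qquad O_t:=\sum_xq^t_x(y^t_x-\theta_x)_+.$$

Averaging Lemma 3.5 over the state at step $\tau$ gives

$$2\Delta(\pi_t)+G_t\le\sum_xd_x^tz_x^t+\sum_xu_x^ty_x^t.$$

We have $z_x^t\le Z_x(M_x)$. Hence (6) and (7) imply

$$\Delta(\pi_t)+G_t\le\lambda+U+O_t.\tag{18}$$

The term $O_t$ accounts for overestimating $\pi_t$, and $U$ for underestimating $\pi^*$. The term $G_t$ on the left will pay for the underestimation in the next round.

**Step (a): Overestimation.** For nonnegative random variables $\xi_t$ and a filtration $(\mathcal H_t)$, the dual form of Doob's inequality [9] states that

$$\Big\|\sum_t\mathbb E[\xi_t\mid\mathcal H_{t-1}]\Big\|_4\le4\,\Big\|\sum_t\xi_t\Big\|_4.$$

Fix $x$. Let $\xi_t:=(y_x^t-\theta_x)_+$ if $x$ is visited in episode $t$, and $\xi_t:=0$ otherwise. Given the history before episode $t$, its expectation is the term of $x$ in $O_t$. Each value of $n_x$ occurs at no more than one visit, so

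$$\sum_t\xi_t\le24n_0+\sum_{j\ge n_0}\big(9\beta_x(j)+Z_x(j)-\theta_x\big)_+.$$

By (14) and (15), the 4-norm of the right side is at most

$$24n_0+\sum_{j\ge n_0}\psi_x(10\beta_x(j))\le24n_0+1000\,I_x.$$

Summing over $x$ and using (17), we obtain

$$\Big\|\sum_tO_t\Big\|_4\le const\cdot B.\tag{19}$$

**Step (b): Underestimation.** Let $\Lambda_x:=\sum_tq^t_x$. Call $x$ *neglected* in round $m$ if $\Lambda_x<nq_x^*/2$, and let

$$\Psi_m:=n\sum_{x\text{ neglected}}q^*_x\,\beta_x(\Lambda_x).$$

For $m=-1$ we use the same definitions with $n=\frac12$ and $\Lambda_x=0$, so that $\Psi_{-1}\le1$. Because of the replay, $\Lambda_x'$ is exactly the value of $\Lambda_x$ in round $m-1$.

By (14), the pairs neglected in round $m-1$ contribute at most $\frac{2C}c\Psi_{m-1}$ to $\|nU\|_4$. Any other pair satisfies $nq_x^*\le4\Lambda'_x$. By (14) and (15), it contributes at most $4\Lambda_x'\psi_x(\beta_x(\Lambda'_x))$. This is at most $4I_x$, since the integrand of $I_x$ is nonincreasing. Thus

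$$\|nU\|_4\le\tfrac1{12}\Psi_{m-1}+const\cdot B.\tag{20}$$

**Step (c): Neglect does not accumulate.** Let $N_x$ be the number of visits to $x$ in the optimistic phase. The exponential supermartingale for sums of indicators gives $\mathbb E\exp(N_x-2\Lambda_x)\le1$, whence $\|(N_x-2\Lambda_x)_+\|_4\le3$. At most $SH\le n_0/25$ pairs have $q_x^*>0$. Therefore

$$\zeta:=2+\frac1{n_0}\sum_{x:q_x^*>0}(N_x-2\Lambda_x)_+$$

satisfies $\|\zeta\|_4\le3$. For these pairs $\max\{N_x,n_0\}\le\zeta\max\{\Lambda_x,n_0\}$, so that

$$\beta_x(\Lambda_x)\le\zeta\beta_x(N_x)\le\zeta\beta_x^t\qquad\text{for all }t.$$

If $x$ is neglected, then (6) gives $\sum_td^t_x\ge nq_x^*-\Lambda_x\ge nq_x^*/2$. Hence $\Psi_m\le2\zeta\sum_tG_t$. By Hölder's inequality and (18)–(20),

$$\|\Psi_m\|_2\le6\,\Big\|\sum_tG_t\Big\|_4\le\tfrac12\Psi_{m-1}+const\cdot(n\lambda+B).$$

For the rest of the proof all norms are unconditional. The last inequality holds in every round with the same $(\theta,\lambda)$. Taking norms and using induction on $m$ gives $\|\Psi_m\|_2\le const\cdot(n\lambda+B)$. Then (20) yields

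$$\|nU\|_2\le const\cdot(n\lambda+B).\tag{21}$$

Summing (18) over $t$ and using (19) and (21) proves the first claim.

**Step (d): The case $\lambda\le g/2$.** If $ng\le B$, the second claim follows from the first. Otherwise let $\rho:=\sqrt{B/(ng)}<1$. Then $(\rho\theta,\rho\lambda)$ is admissible, and $B(\rho\theta)\le B/\rho$ by concavity of the logarithm. Lowering the thresholds can only increase $U$. So (21), applied to $(\rho\theta,\rho\lambda)$, gives

$$\|nU\|_2\le const\cdot(n\rho g+B/\rho)\le const\cdot\sqrt{ngB}.$$

In each episode either $\Delta(\pi_t)=0$ or $\Delta(\pi_t)\ge g$. In both cases (18) implies

$$\tfrac14\Delta(\pi_t)\le\big(U-\tfrac g4\big)_++O_t\le\frac{U^2}g+O_t.$$

The expected sum of the right side over $t$ is $\|nU\|_2^2/(ng)+\mathbb E\sum_tO_t\le const\cdot B$. □

## 4. When the optimal policy is not unique

If a state reached by $\pi^*$ has several optimal actions, then $\Delta_*=0$. Theorem 3.1 then relies on $g$, which can be much smaller than $\Delta_{\min}$. For a known horizon, the following variant retains the denominators $\gamma'_x:=\max\{\Delta_x,\Delta_{\min}\}$ of (1). It gives up the improved dependence on $K$ inside the logarithm.

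**4.1. Algorithm.** Let $\ell(j):=\log(\mathrm eT/j)$ and $\nu(j):=j/\ell(j)$, with $\nu(0):=0$. We run a single optimistic phase of $T$ episodes. In (4) and in the definition of known pairs, $n_x$ is replaced by $\nu(n_x)$.

**4.2. Analysis.** Now let $\tau$ be the first step at which $\pi$ picks a pair with positive gap. Let $u^\pi_x$ be the probability that $\pi$ visits $x$ from step $\tau$ on. Let $d^\pi_x\le1$ be the same probability when one switches to $\pi^*$ at step $\tau$.

Then (8) still holds, and $\Delta_{\min}\mathbb P\{\tau\le H\}\le\Delta(\pi)$. So $\theta_x:=w_x\gamma_x'/8$ satisfies (7) with $\lambda=0$. Averaging Lemma 3.5 as before gives

$$\Delta(\pi_t)\le\sum_xY_x+O_t,\qquad Y_x:=\max_i\big(z_x(i)-\beta_x(\nu(i))-\theta_x\big)_+.$$

Here $i$ ranges over the integers $i\le T$ with $\nu(i)\ge n_0$, and $Y_x:=0$ if there are none.

To bound $Y_x$, consider the indices $i\in[j,2j)$, where $j\le T$ is a power of 2. Let $p:=2\ell(j)$. Since $\ell(i)\ge\ell(j)/2$, we have $\nu(i)\le8j/p$. Thus $\beta_x(\nu(i))$ is at least three times the right side of (13). By Markov's inequality, the probability that $z_x(i)>\beta_x(\nu(i))$ for one of these $i$ is at most $\mathrm e^{-p}\le(j/T)^2$.

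By Cauchy–Schwarz, (14) and (15), these indices contribute at most $\frac jT\psi_x(\beta_x(j))$ to $\mathbb EY_x$. Summing over the powers of 2 gives $T\,\mathbb EY_x\le2I_x$.

Next we count visits as in Step (a). The contribution of $x$ to $\mathbb E\sum_tO_t$ is at most a constant times

$$n_0\log(\mathrm eT)+\int_0^T\psi_x(\beta_x(\nu(j)))\,dj\ \le\ n_0\log(\mathrm eT)+\int_0^T\psi_x(\beta_x(\alpha))\log\frac{\mathrm eT}\alpha\,d\alpha.$$

In the substitution $\alpha=\nu(j)$ we used $\nu'(j)\ge1/\ell(j)$ and $\nu(j)\le j$.

We split the last integral as in the proof of (17), bounding $c\sigma_x$ by $\kappa:=c\sqrt{w_x}$. Rescaling $\alpha$ by $(\kappa/\theta_x)^2$ shows that the part with $\kappa/\sqrt\alpha$ is at most

$$const\cdot\frac{\kappa^2}{\theta_x}\log\Big(\mathrm e+\frac{T\theta_x^2}{\kappa^2}\Big)\le const\cdot\frac{\log(\mathrm e+T\gamma_x'^2)}{\gamma'_x}.$$

By (16), the other parts are at most $const\cdot\big(L+S\log(1+1/\theta_x)\big)\log(\mathrm eT)$. Since $\theta_x\ge\Delta_{\min}/(8H)$, summing over $x$ proves the following.

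**Theorem 4.1.** *For every MDP, the regret of the algorithm of Subsection 4.1 is at most*

$$const\cdot\Bigg(\sum_x\frac{\log(\mathrm e+T\gamma_x'^2)}{\gamma_x'}+K\Big(L+S\log\frac1{\Delta_{\min}}\Big)\log(\mathrm eT)\Bigg).$$

## 5. Lower bounds

The two smallest entries of (3) always coincide. For a bandit with a unique best arm, (3) lists the gaps of the suboptimal arms, with the smallest one repeated.

The following argument is a change of measure of the kind used in [13, 14]. We choose the hard instance according to the worst-case regret of the given algorithm.

**Theorem 5.1.** *Let $T\ge K\ge2$ and $0\le\gamma_1=\gamma_2\le\dots\le\gamma_K\le\frac18$. Consider the Bernoulli bandits with a unique best arm whose vector (3), sorted increasingly, is at least $\gamma$ in each entry. The worst-case regret of any algorithm over these bandits is at least $\mathcal R(\gamma,T)/350$, even if the algorithm knows $\gamma$ and $T$.*

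*Proof:* Let $R>0$ be the worst-case regret, and set $\lambda:=8\mathrm eR/T$. If $\lambda>\frac18$, then $R>T/(64\mathrm e)$, and the claim follows from $\mathcal R(\gamma,T)\le2\sqrt{KT}\le2T$.

Otherwise let $\varepsilon_i:=\max\{\gamma_i,\lambda\}\le\frac18$. Consider the bandit in which arm 1 has mean $\frac12$ and arm $i\ge2$ has mean $\frac12-\varepsilon_i$. It belongs to the class. So does the bandit obtained by raising the mean of one arm $i\ge2$ to $\frac12+\varepsilon_i$, because arm 1 then has gap $\varepsilon_i$ and the other gaps grow.

Let $\mathbb P$ and $\mathbb P'$ refer to these two bandits, and let $N_i$ be the number of plays of arm $i$. We have $\mathrm{kl}(\frac12-\varepsilon_i,\frac12+\varepsilon_i)\le18\varepsilon_i^2$. The Bretagnolle–Huber inequality and the divergence decomposition [15, Theorem 14.2 and Lemma 15.1] give

$$\frac{4R}{T\varepsilon_i}\ge\mathbb P\big\{N_i>\tfrac T2\big\}+\mathbb P'\big\{N_i\le\tfrac T2\big\}\ge\tfrac12\exp\big(-18\varepsilon_i^2\,\mathbb EN_i\big).$$

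Thus $18\varepsilon_i^2\,\mathbb EN_i\ge\log(\mathrm e\varepsilon_i/\lambda)$. Since $\varepsilon_1=\varepsilon_2$,

$$R\ge\sum_{i\ge2}\varepsilon_i\,\mathbb EN_i\ge\frac1{36}\sum_{i\ge1}\frac{\log(\mathrm e\varepsilon_i/\lambda)}{\varepsilon_i}.$$

Adding $\lambda T=8\mathrm eR$ to the last sum shows that $\mathcal R(\gamma,T)\le(36+8\mathrm e)R$. □

**Corollary 5.2.** *Let $S\ge4$, $A\ge2$ and $H\ge2\log_2S$. Consider the MDPs with $H$ layers, at most $S$ states per layer, at most $A$ actions per state, and $\Delta_*\ge\Delta$. If*

$$\varepsilon:=\max\big\{\Delta,\sqrt{SAH/T}\big\}\le\frac1{L\log L},$$

*then their minimax regret is, up to universal constants,*

$$\frac{SAH}\varepsilon\,\log\frac{\mathrm eT\varepsilon^2}{SAH}.$$

*UCB with replay attains this order for all such $\Delta$ and $T$ at once.*

*Proof:* The upper bound follows from Theorem 3.1 and (5), as both terms of the theorem increase with $K\le SAH$. The additive term is absorbed because $L\le1/\varepsilon$ and $L\log(1/\varepsilon)\le const/\varepsilon$.

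For the lower bound we embed a bandit as in [8]. Each of the first $\lfloor H/2\rfloor$ layers has a waiting state. From it the learner either moves to the next waiting state, if there is one, or enters a separate deterministic binary tree of depth $\lfloor\log_2S\rfloor-2$. Each leaf has $A$ actions. These pay a Bernoulli reward and lead to a sink with a single action and no further reward.

Every layer has at most $S$ states, and the leaves offer at least $SAH/24$ arms in total. An episode amounts to playing one of these arms. Leaving the path to the best arm makes it unreachable, so $\Delta_*$ is the smallest gap of a suboptimal arm. Theorem 5.1 and (5) give the claim. □

## 6. Conclusion

Measured by the gaps (3), an episodic MDP is no harder than a bandit with one arm per state-action pair, apart from a gap-independent logarithmic term. This holds for all horizons simultaneously, and it includes the dependence on $K$ inside the logarithm.

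Our bounds concern expected regret, and the constants are large. They are tight over classes defined by gaps, not for each individual MDP. In particular, the terms of optimal pairs can sometimes be avoided [19]. Two questions remain open. The first is whether the additive term can be removed, which would extend Corollary 5.2 to large gaps and short horizons. The second is whether Theorem 3.1 holds with $\Delta_{\min}$ in place of $g$, which would unite it with Theorem 4.1.
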